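# Hiding the Sparsity Pattern Is Nearly Free: Instance-Optimal Private Optimization over Solid Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse learning problem each example affects its own set of parameters, and this set is often the most sensitive thing about it. We determine the error of approximately differentially private mean estimation and convex empirical risk minimization for *every* such pattern, up to polylogarithmic factors. The result covers every solid geometry, meaning every norm or convex domain that is invariant under sign changes of the coordinates. The lower bound holds even when the pattern is public, while the upper bound is attained in polynomial time by an algorithm that protects it. The main tool is an entropy-regularized flow problem whose solution is stable in Hellinger distance, even when a single example touches every coordinate. We also show that for norms that are not solid, hiding the pattern can cost a polynomial factor under concentrated differential privacy.

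## 1 Introduction

A model with a large vocabulary has many parameters, but each training example touches few of them. Ghazi, Guzmán, Kamath, Kumar and Manurangsi [12] showed that this makes differential privacy (DP) affordable in high dimension. If all gradients are $s$-sparse and have Euclidean norm at most one, the optimal $(\varepsilon,\delta)$-DP error for Euclidean mean estimation and convex empirical risk minimization (ERM) is, up to logarithmic factors,
$$
\min\Big\{1,\ \frac{s^{1/4}}{\sqrt{\varepsilon n}},\ \frac{\sqrt d}{\varepsilon n}\Big\}.\tag{1}
$$
Their algorithms take $s$ as input, and they ask whether this can be avoided.

The number $s$ says little about a dataset. Some features are common and most are rare, some people contribute far more than others, and different parameters obey different constraints. An analyst who knew which example touches which coordinate could exploit all of this, by choosing a noise level for each coordinate and deciding which contributions to discard. But that knowledge is the list of pages each person visited, or of words each person typed. We therefore ask what the best error is for a given pattern, and how much larger it becomes when the pattern must be protected.

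### 1.1 Our Results

A *profile* is a matrix $A\in[0,1]^{n\times d}$ with one row $a_i$ per example. We consider two problems.

- **Mean estimation.** The data are vectors $z_i\in[-1,1]^d$, and $a_{ij}=|z_{ij}|$. We estimate their mean $\bar z$ in a norm $\|\cdot\|$.
- **ERM.** We minimize $F_S(x)=\frac1n\sum_i f(x,z_i)$ over $\mathcal X$. Each loss is convex, and each private record $z_i$ comes with bounds $|\nabla_jf(x,z_i)|\le a_{ij}$ on its subgradients. For a linear predictor with a 1-Lipschitz loss, $a_i$ is the vector of absolute feature values.

A set is *solid* if, together with $x$, it contains every $y$ with $|y_j|\le|x_j|$ for all $j$. We take $\mathcal X\subseteq[-1,1]^d$ to be a solid convex body and call $\|y\|=\max_{x\in\mathcal X}\langle x,y\rangle$ a *solid norm*. Examples include weighted $\ell_p$ norms, mixed norms and overlapping group norms. They also include the norm of any packing linear program, such as the maximum weight of a matching. No symmetry among the coordinates is assumed.

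Let $\mathrm{OPT}(A)$ be the least worst-case expected error of an $(\varepsilon,\delta)$-DP algorithm on the datasets obeying the bounds $A$. This benchmark may depend on $A$, and it only has to be private among those datasets. In other words, it treats the pattern as public.

**Definition 1.1.** A *block* of $A$ consists of nonempty sets $U\subseteq[n]$ and $J\subseteq[d]$, an integer $t\ge1$, and reals $a,r>0$, such that $r\mathbf 1_J\in\mathcal X$ and every $j\in J$ has at least $t$ rows $i\in U$ with $a_{ij}\ge a$. Its *value* is
$$
a\,r\,|J|\cdot\min\Big\{t,\ \frac1\varepsilon\sqrt{\frac{t|J|}{|U|}}\Big\}.
$$
We write $\Psi(A)=\Psi_\varepsilon(A)$ for the largest value of a block, with $\Psi(0)=0$.

**Theorem 1.2.** Let $0<\varepsilon\le1$, $0<\delta\le1/(100n)$ and $0<\beta<1$. For both problems and every solid $\mathcal X$, the following hold.

1. Every profile $A$ satisfies $\mathrm{OPT}(A)\gtrsim\Psi(A)/n$.
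2. There is a polynomial-time algorithm, $(\varepsilon,\delta)$-DP over all datasets, whose expected error on every dataset of profile $A$ is at most
$$
\mathrm{polylog}\Big(\frac{nd}{\beta\delta}\Big)\cdot\frac{\Psi(A)+\beta}{n}.
$$

In particular, one estimator is nearly minimax optimal for every solid set of possible data vectors, without being told the set.

| Problem | Geometry | Structure | Rate | Reference |
|---|---|---|---|---|
| Mean, ERM | Euclidean | $s$-sparse, $s$ known | (1) | [12] |
| Mean | any solid norm | any private profile | $\Psi(A)/n$ | Thms. 3.7, 4.1 |
| ERM | any solid domain | any private profile | $\Psi(A)/n$ | Thm. 5.1 |
| ERM | tables with rows in $\mathbb R^p$ | any private row profile | $\Psi_{\varepsilon/\sqrt p}(A)/n$ | Cor. 5.2 |
| ERM | Euclidean | unknown solid gradient sets | $\sup_A\Psi(A)/n$ | Thm. 6.1 |

*Table 1: Rates under $(\varepsilon,\delta)$-DP. All are tight up to polylogarithmic factors and the additive tolerance $\beta$.*

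In Section 3 we prove the upper bound for mean estimation. The difficulty is to find the coordinates worth measuring. Adding Gaussian noise to the column counts charges an example for all of its irrelevant coordinates. In a norm without symmetry, moreover, importance belongs to *sets* of coordinates, and there may be exponentially many candidate sets. Choosing one by the exponential mechanism charges $k$, instead of $\sqrt k$, to an example with $k$ entries in it.

We instead solve a smoothed flow problem between examples and coordinates, with capacities given by a variable $x\in\mathcal X$. An entropy regularizer plays two roles. It makes $\sqrt x$ insensitive in $\ell_2$, so the large coordinates of $x$ can be published. It also forces $x$ to spread over all important sets at once, so polylogarithmically many repetitions suffice. Whenever this process stalls, the flow exhibits a block of large value.

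In Section 4 we prove the lower bound by fingerprinting, and give the separation for norms that are not solid. In Section 5 we treat ERM, including embedding tables. In Section 6 we combine our estimator with the bias reduction of [12] to handle gradients whose supports move with $x$, on Euclidean domains. This gives (1) without knowledge of $s$. It answers the question of [12] for convex ERM under approximate DP, up to logarithmic factors.

### 1.2 Related Work

The closest work on general patterns is that of Krichene et al. [19], who divide each user's privacy budget among tasks of different sizes. They analyze graphs in which every task draws its users uniformly at random, and leave heterogeneous users open. Liu et al. [21] estimate user-level histograms and compete with the best single contribution bound, rather than with all private algorithms.

Instance-optimal mean estimation has been studied with a ratio of order $\sqrt d$ [16] and in one dimension [8]. Coordinate-dependent noise is used in [1, 7] when all examples share the same coordinate scales. Adapting to unknown structure is not free in general: Gaucher et al. [11] show that an unknown covariance can cost a polynomial factor.

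Several of our ingredients are borrowed. Flows were used to bound contributions in node-private graph analysis [18], and convex objectives over flows appear in [23]. We use regularized output perturbation [6], and as in [12] we only need its $\ell_\infty$ accuracy. Each example's state is computed from its own data and a public transcript, as in the billboard model [15] and in individual privacy accounting [13].

### 1.3 Future Directions

Our polylogarithmic factor has a large exponent, and reducing it is the main obstacle to practical use. We treat empirical errors under approximate DP, and do not address pure DP or population risk. We handle moving supports only on Euclidean domains. Finally, our separation for general norms applies to concentrated DP, which the algorithms of Theorem 1.2 satisfy. We do not know whether it extends to all $(\varepsilon,\delta)$-DP algorithms.

## 2 Notation and Preliminaries

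Absolute values, square roots and the product $\circ$ act entrywise. The vector $y|_K$ agrees with $y$ on $K$ and vanishes elsewhere. Let $\mathcal X_+=\mathcal X\cap\mathbb R^d_+$. Solidity implies that $\|y\|\le\|y'\|$ whenever $|y|\le|y'|$, and our normalization gives $\|y\|\le\|y\|_1$. For running times, $\mathcal X$ is given by a linear optimization oracle and contains a ball whose radius has polynomial bit length.

The symbol $\lesssim$ hides absolute constants. The symbol $\Lambda$ denotes a factor $O(\log^{O(1)}(nd/(\beta\delta)))$ that may change between occurrences. Each $\xi$ is a fresh standard Gaussian vector. We fix
$$
\ell=\lceil\log_2(nd/\beta)\rceil+c_0,\qquad \varepsilon_0=\frac{\varepsilon}{4\sqrt{\ln(1/\delta)}},\qquad \eta=\frac{\varepsilon_0}{\ell^7},
$$
where $c_0$ is a sufficiently large absolute constant. Thus $nd\le\beta2^\ell$, and $\ell$ exceeds any absolute constant we need.

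**Definition 2.1.** Datasets are *neighbors* if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. It is $\rho$-zCDP (concentrated DP) if, for every $\alpha>1$, the order-$\alpha$ Rényi divergence between its outputs on neighbors is at most $\rho\alpha$.

**Fact 2.2** ([4]).

(a) Adding $(\Delta/\eta)\xi$ to a function of $\ell_2$-sensitivity $\Delta$ is $\eta^2/2$-zCDP.

(b) The zCDP parameters add under adaptive composition.

(c) A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. In particular, $\varepsilon_0^2$-zCDP implies $(\varepsilon,\delta)$-DP.

(d) The outputs of a $\rho$-zCDP algorithm on any two datasets of size $n$ have KL divergence at most $\rho n^2$.

**Fact 2.3** ([2, 9, 26]).

(a) For $\varepsilon'\le1$, running an $(\varepsilon',\delta')$-DP algorithm on $m$ records sampled without replacement is $(2\varepsilon'm/n,\delta')$-DP.

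(b) For every $\delta'>0$, an adaptive composition of $(\varepsilon_t,\delta_t)$-DP algorithms is DP with parameters $\frac12\sum\varepsilon_t^2+\sqrt{2\ln(1/\delta')\sum\varepsilon_t^2}$ and $\delta'+\sum\delta_t$.

**Fact 2.4** ([22, 24]).

(a) Consider a convex function on a compact convex subset of an $\ell_1$-ball of radius $W$ in $\mathbb R^d$. Given unbiased subgradient estimates with $\mathbb E\|G\|_\infty^2\le V^2$, mirror descent has expected error $O(WV\sqrt{\ln(2d)/T})$ after $T$ steps.

(b) On a closed convex set of Euclidean diameter at most $R$, projected gradient descent with steps $R/(2\sum_{t'\le t}\|G_{t'}\|_2^2)^{1/2}$ satisfies $\sum_t\langle G_t,x^t-x\rangle\le R(2\sum_t\|G_t\|_2^2)^{1/2}$ for every feasible $x$.

## 3 Upper Bounds for DP Mean Estimation with a Private Profile

Our algorithm first decides how much noise each coordinate receives and which entries each example keeps.

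**Definition 3.1.** A *planner* reads $A$ and publishes a transcript, which determines a vector $\sigma\in\mathbb R_+^d$. Each row also receives an unpublished set $K_i\subseteq\{j:\sigma_j>0\}$, determined by $a_i$ and the transcript alone. For every row and every transcript, we require
$$
\sum_{j\in K_i}a_{ij}^2/\sigma_j^2\le1.\tag{2}
$$
The *bias* of the plan is $b=\sum_i(a_i-a_i|_{K_i})$.

**Theorem 3.2.** There is a planner whose transcript is $\varepsilon_0^2/2$-zCDP and which satisfies, with probability at least $1-4^{-\ell}$,
$$
\|\sigma\|/\varepsilon+\|b\|\le\Lambda(\Psi(A)+\beta).
$$

### 3.1 A Stable Saddle Point

Let $C\in\{0,1\}^{n\times d}$, let $\deg\in\mathbb R^d$ be its vector of column sums, and let $B=\|\deg\|$. A *scale* is a pair $(D,\kappa)$ of powers of two with $1\le D\le n$ and $2^{-3\ell}\le\kappa\le2^{3\ell}$. There are at most $7\ell^2$ scales. Put $\lambda=D/\ell^2$ and $\nu=2^{-6\ell}$. For $x\in\mathcal X_+$ and $\theta\in\mathbb R^n$, define $W_j=\sum_ic_{ij}e^{-\theta_i}$ and
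$$
\mathcal L(x,\theta)=\sum_jx_jD\ln\Big(1+\frac{W_j}D\Big)+\frac\kappa2\|\theta\|_2^2-\lambda\sum_jx_j\Big(\ln\frac{x_j}\nu-1\Big).
$$
Informally, $x$ looks for a direction in which the column sums are large. The logarithm caps each column near $D$, and the weights $e^{-\theta_i}$ cap each row near $\kappa$.

The function $\mathcal L$ is strictly concave in $x$. It is $\kappa$-strongly convex in $\theta$, because log-sum-exp is convex. So it has a unique saddle point $(x,\theta)$, whose value we denote by $\Phi=\Phi_{D,\kappa}(C)$. All $x_j$ are positive, since the entropy has infinite slope at zero.

Write $\mathrm{KL}(y\|x)=\sum_j(y_j\ln(y_j/x_j)-y_j+x_j)$. First-order optimality gives, for all $y\in\mathcal X_+$ and $\theta'\in\mathbb R^n$,
$$
\mathcal L(y,\theta)+\lambda\,\mathrm{KL}(y\|x)\ \le\ \Phi\ \le\ \mathcal L(x,\theta')-\frac\kappa2\|\theta'-\theta\|_2^2.\tag{3}
$$
The *flow* on entry $(i,j)$ at the saddle point is
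$$
\phi_{ij}=\frac{x_jc_{ij}e^{-\theta_i}}{1+W_j/D}.
$$

**Lemma 3.3.** At every scale:

(a) $\sum_j\phi_{ij}=\kappa\theta_i$ and $0\le\theta_i\le3\ell$;

(b) $\phi_{ij}\le c_{ij}x_j$, $\ \sum_i\phi_{ij}\le Dx_j$, and $\sum_{ij}\phi_{ij}\le B$;

(c) if $x_j\ge e\nu$, then $\deg_j\ge\lambda$;

(d) $0\le\Phi\le B+\beta$.

*Proof.* Stationarity in $\theta_i$ gives the identity in (a). Hence $\theta_i\ge0$ and $\theta_ie^{\theta_i}\le d/\kappa\le2^{4\ell}$, so $\theta_i\le3\ell$. Part (b) follows from $\theta\ge0$, the definition of the flow, and $\langle x,\deg\rangle\le B$.

By solidity, decreasing $x_j$ preserves feasibility. So the partial derivative in $x_j$ is nonnegative, and
$$
\lambda\ln(x_j/\nu)\le D\ln(1+W_j/D)\le\deg_j.
$$
This proves (c). For (d), we have $\Phi\ge\mathcal L(0,\theta)\ge0$ and $\Phi\le\mathcal L(x,0)\le B+\lambda d\nu$. ∎

The next lemma is the key to privacy. Its bound does not depend on the number of ones in the row that changes.

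**Lemma 3.4 (Hellinger stability).** If $C$ and $C'$ differ in one row, their saddle points at a common scale satisfy
$$
\|\sqrt x-\sqrt{x'}\|_2\le\sqrt{8\kappa\ell}/\lambda.
$$

*Proof.* Write $H=\|\sqrt x-\sqrt{x'}\|_2$. By the triangle inequality, it suffices to show $H^2\le2\kappa\ell/\lambda^2$ when $C'$ is $C$ with row $i$ set to zero.

Freeze $\theta_i$ at its saddle value in each problem, and regard the objectives $\mathcal L,\mathcal L'$ as functions of the remaining variables. Below, $\theta_i$ is the frozen value for $C$, and the vectors $\theta,\theta'$ omit coordinate $i$. Let $(g,h)$ be the gradient of $\mathcal L-\mathcal L'$ at $(x,\theta)$. With $V_j=W_j-c_{ij}e^{-\theta_i}$, differentiation gives
$$
g_j=D\ln\Big(1+\frac{c_{ij}e^{-\theta_i}}{D+V_j}\Big),\qquad h_k=\sum_j\phi_{ij}\frac{c_{kj}e^{-\theta_k}}{D+V_j}\quad(k\ne i).
$$
We have $0\le g_j\le1$. Since $D+W_j\le2(D+V_j)$, we also have $x_jg_j\le2\phi_{ij}$. Moreover, $0\le h_k\le\kappa\theta_i/D$ and $\sum_kh_k\le\kappa\theta_i$. Therefore
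$$
\sum_jx_jg_j^2\le2\kappa\theta_i,\qquad\|h\|_2^2\le\kappa^2\theta_i^2/D.\tag{4}
$$

The function $(y,\vartheta)\mapsto\mathcal L'(y,\vartheta)+\langle g,y\rangle+\langle h,\vartheta\rangle$ has the same gradient as $\mathcal L$ at $(x,\theta)$. So $(x,\theta)$ is its saddle point, and it satisfies (3). Apply (3) to this function with comparison point $(x',\theta')$, and to $\mathcal L'$ with comparison point $(x,\theta)$. Adding the two inequalities yields
$$
\lambda\sum_j(x_j-x_j')\ln\frac{x_j}{x_j'}+\kappa\|\theta-\theta'\|_2^2\le\langle g,x-x'\rangle+\langle h,\theta'-\theta\rangle.
$$
The first term is at least $4\lambda H^2$, because $(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2$.

On the right, use $g\ge0$ and $x_j-x'_j\le2\sqrt{x_j}\,\big|\sqrt{x_j}-\sqrt{x'_j}\big|$. Cauchy–Schwarz and (4) give
$$
\langle g,x-x'\rangle\le2H\sqrt{2\kappa\theta_i}\le2\lambda H^2+\frac{\kappa\theta_i}\lambda,\qquad
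\langle h,\theta'-\theta\rangle\le\kappa\|\theta-\theta'\|_2^2+\frac{\kappa\theta_i^2}{4D}.
$$
Since $\theta_i\le3\ell$ and $D=\ell^2\lambda$, we conclude that $2\lambda H^2\le(\kappa/\lambda)(3\ell+9/4)\le4\kappa\ell/\lambda$. ∎

### 3.2 Planning for a Binary Profile

For each scale, set $\Delta=3\sqrt{\kappa\ell}/\lambda$ and $\omega=\ell\Delta/\eta$.

> **Algorithm 1** $\mathtt{Cover}(P,\tau)$
>
> **Require:** a binary profile $P$ and a target $\tau\ge\beta$.
>
> Set $C\leftarrow P$, $\sigma\leftarrow0$ and $K_i\leftarrow\emptyset$. Repeat the following *sweep* $\ell^9$ times.
>
> 1. At every scale, compute the saddle point for $C$ and publish $u=\sqrt x+(\Delta/\eta)\xi$. Form the *buckets* $\{j:2^{h+1}\omega\le u_j<2^{h+2}\omega\}$ for $h=0,\dots,3\ell$.
> 2. For every nonempty bucket $J$, let $\gamma_J=\varepsilon\tau/\|\mathbf 1_J\|$ and add $\ell^7\gamma_J\mathbf 1_J$ to $\sigma$. Each row $i$ of $C$ with at most $\gamma_J^2$ ones in $J$ adds the columns of those ones to $K_i$.
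> 3. Set $c_{ij}\leftarrow0$ for all $i$ and all $j\in K_i$.

There are at most $7\ell^{11}$ releases and at most $\ell^{13}$ buckets. Hence, whatever the transcript,
$$
\sum_{j\in K_i}\sigma_j^{-2}\le1/\ell,\qquad\|\sigma\|\le\ell^{20}\varepsilon\tau.\tag{5}
$$
Row $i$ of $C$ depends only on row $i$ of $P$ and the transcript. Given the past transcript, neighboring inputs thus have neighboring residual matrices. By Lemma 3.4, each release is $\eta^2/2$-zCDP.

For accuracy, we first show that a few rows cannot send much flow into columns of small weight, unless $P$ contains a valuable block.

**Lemma 3.5.** Let $C\le P$ and $\Psi=\Psi(P)$. Fix a scale, a set $U$ of rows, and a set $J$ of columns on which $x_j\le r$. Then
$$
\sum_{i\in U,\,j\in J}\phi_{ij}\lesssim\ell^2\Big[\Psi+\big(\Psi^2\varepsilon^2D^2r|U|\big)^{1/3}\Big]+\beta2^{-\ell}.
$$

*Proof.* By Lemma 3.3(b), the left side is at most $\sum_{j\in J}x_je_j$, where $e_j=\min\{D,\sum_{i\in U}c_{ij}\}$. Columns with $x_j<4^{-\ell}$ contribute at most $\beta2^{-\ell}$.

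Group the other columns with $e_j>0$ according to the powers of two $r',t$ for which $r'\le x_j<2r'$ and $t\le e_j<2t$. There are $O(\ell^2)$ groups. A group $J'$ contributes at most $4Y$, where $Y=r't|J'|$. By solidity, $(U,J',t,1,r')$ is a block of $P$. Therefore
$$
\Psi\ge\min\Big\{Y,\ \frac{Y^{3/2}}{\varepsilon t\sqrt{r'|U|}}\Big\}.
$$
Solve for $Y$, and use $t\le D$ and $r'\le r$. ∎

Call a run *good* if every standard Gaussian coordinate drawn in it has absolute value at most $\ell$. Let $Q=\ell^{14}\varepsilon/\eta$.

**Proposition 3.6.** If $\tau\ge\max\{\beta,Q\Psi(P)\}$, then every good run of Algorithm 1 ends with $B\le\tau$.

*Proof.* Consider a sweep that starts with $B>\tau$. We show that it decreases $\Phi$ by $\Omega(B/\ell^5)$ at some scale.

**Step 1: choosing the scale.** For some power of two $D\le n$, the set $I=\{j:D\le\deg_j<2D\}$ satisfies $D\|\mathbf 1_I\|\ge B/(2\ell)$. Choose $y\in\mathcal X_+$ supported on $I$ with $\|y\|_1=\|\mathbf 1_I\|$.

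At $\kappa=2^{3\ell}$ we have $\theta_i\le d/\kappa$, so $W_j\ge D/2$ on $I$. Hence
$$
\Phi\ge\mathcal L(y,\theta)\ge\big(D\ln\tfrac32-\lambda\ln\tfrac1\nu\big)\|y\|_1\ge\frac B{8\ell}.\tag{6}
$$
At $\kappa=2^{-3\ell}$, taking $\theta'=2\ell\mathbf 1$ in (3) gives
$$
\Phi\le nd\big(e^{-2\ell}+2\ell^22^{-3\ell}+\nu\big)\le\frac\beta{16\ell}\le\frac B{16\ell}.
$$
So one of the $6\ell$ doublings of $\kappa$ increases $\Phi$ by at least $B/(96\ell^2)$. Holding the saddle vector $\theta$ fixed shows that $\Phi_{D,2\kappa}\le\Phi_{D,\kappa}+\frac\kappa2\|\theta\|_2^2$. We can therefore fix a scale at which
$$
\kappa\|\theta\|_2^2\ge\frac B{48\ell^2}.
$$

**Step 2: a small set of rows carries much of the flow.** Let $U=\{i:\theta_i\ge1/(96\ell^2)\}$. By Lemma 3.3, $\kappa\sum_i\theta_i\le B$. Thus the rows outside $U$ contribute at most $B/(96\ell^2)$ to $\kappa\|\theta\|_2^2$. Using $\theta_i\le3\ell$, we get
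$$
|U|\le\frac{96\ell^2B}\kappa,\qquad\sum_{i\in U}\sum_j\phi_{ij}=\kappa\sum_{i\in U}\theta_i\ge\frac B{288\ell^3}.\tag{7}
$$

**Step 3: little of this flow misses the buckets.** In a good run, $\|u-\sqrt x\|_\infty\le\omega$. Also,
$$
\omega^2=\frac{9\ell^7\kappa}{D^2\eta^2}\ge2^{-5\ell},
$$
so no $u_j$ lies above the last bucket. A column in no bucket of this scale therefore has $x_j\le9\omega^2$.

Apply Lemma 3.5 with $r=9\omega^2$. By (7), $\varepsilon^2D^2r|U|\lesssim\ell^9(\varepsilon/\eta)^2B$. Since $\Psi\le B/Q$, the flow from $U$ into these columns is $O(B/\ell^4)$.

**Step 4: little flow inside the buckets survives.** Let $J$ be the bucket with index $h$, and let $r=4^h\omega^2$. On $J$ we have $r\le x_j\le25r$, and $r\ge e\nu$. Lemma 3.3(c) gives $\lambda\|\mathbf 1_J\|\le B$, so $\gamma_J\ge\varepsilon\tau\lambda/B$.

Let $U_J$ be the set of rows with more than $\gamma_J^2$ ones in $J$. Only their entries in $J$ can survive the sweep. Since $r\sum_{j\in J}\deg_j\le B$, we have $|U_J|\le B/(r\gamma_J^2)$. Hence
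$$
\varepsilon^2D^2r|U_J|\le\ell^4B^3/\tau^2.
$$
As $\Psi\le\tau/\ell^{14}$, Lemma 3.5 bounds the flow from $U_J$ into $J$ by $O(B/\ell^6)$. The total over the buckets of this scale is $O(B/\ell^5)$.

Comparing Steps 3 and 4 with (7), the entries deleted in this sweep carry flow at least $B/(600\ell^3)$.

**Step 5: deleting flow decreases the saddle value.** Write the deleted flow in column $j$ as $x_jk_j$, so that $0\le k_j\le D$. Let $\mathcal L^{\rm new}$ be the objective after the sweep. Concavity of $W\mapsto D\ln(1+W/D)$ gives $\mathcal L^{\rm new}(y,\theta)\le\mathcal L(y,\theta)-\langle y,k\rangle$. By (3),
$$
\begin{aligned}
\Phi-\Phi^{\rm new}&\ge\min_{y\ge0}\big\{\lambda\,\mathrm{KL}(y\|x)+\langle y,k\rangle\big\}\\
&=\lambda\sum_jx_j(1-e^{-k_j/\lambda})\ \ge\ \frac\lambda{2D}\sum_jx_jk_j\ \ge\ \frac B{1200\ell^5}.
\end{aligned}
$$
Here we used that $1-e^{-k/\lambda}\ge k/(2D)$ on $[0,D]$, by concavity.

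**Conclusion.** Let $\Pi$ be the sum of $\Phi$ over all scales. Deleting entries never increases $B$ or any $\Phi$. While $B>\tau$, inequality (6) and Lemma 3.3(d) give
$$
\beta/(8\ell)\le\Pi\le14\ell^2B.
$$
Each such sweep therefore multiplies $\Pi$ by at most $1-\Omega(\ell^{-7})$. Since $B\le nd$, there can be only $O(\ell^8)$ such sweeps, which is fewer than $\ell^9$. ∎

### 3.3 General Profiles

It remains to handle real entries and to choose $\tau$. For the latter we use Lepski's method [20].

*Proof of Theorem 3.2.* For $a\in\{1,\frac12,\dots,2^{1-\ell}\}$, let $P^a$ indicate the entries of $A$ in $(a/2,a]$. Then $a\Psi(P^a)\le2\Psi(A)$. The entries in no class sum to at most $\beta$.

For every $\tau\in\{\beta,2\beta,\dots,2^\ell\beta\}$ and every $a$, run $\mathtt{Cover}(P^a,\tau/a)$, obtaining $\sigma^{a,\tau}$ and $K_i^{a,\tau}$. Set
$$
\sigma^\tau=\sum_aa\,\sigma^{a,\tau},\qquad K_i^\tau=\bigcup_aK_i^{a,\tau}.
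$$
By (5), this plan satisfies (2), and $\|\sigma^\tau\|\le\ell^{21}\varepsilon\tau$. Publish
$$
y^\tau=\sum_ia_i|_{K_i^\tau}+\frac2\eta\,\sigma^\tau\circ\xi.
$$
Let $M=4\ell^{22}\varepsilon/\eta$. Output the plan for the smallest $\hat\tau$ such that $\|y^{\hat\tau}-y^\tau\|\le2M\tau$ for all grid points $\tau\ge\hat\tau$.

*Privacy.* After division by $\sigma^\tau$ on its support, the sum in $y^\tau$ has $\ell_2$-sensitivity at most 2, by (2). In total there are at most $\ell^{14}$ releases, each $\eta^2/2$-zCDP. The transcript is thus $\varepsilon_0^2/2$-zCDP.

*Accuracy.* The whole run is good with probability at least $1-2d\ell^{14}e^{-\ell^2/2}\ge1-4^{-\ell}$. Assume it is. Then the noise in $y^\tau$ has norm at most $M\tau/2$.

Let $\tau_*$ be the smallest grid point that is at least $\min\{2Q\Psi(A),2^\ell\beta\}$. For every $\tau\ge\tau_*$, the bias has norm at most $\ell\tau+\beta$. This follows from Proposition 3.6 when $\tau\ge2Q\Psi(A)$, and it is trivial when $\tau=2^\ell\beta\ge nd$. Hence $\|y^\tau-\sum_ia_i\|\le M\tau$ for all $\tau\ge\tau_*$.

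It follows that $\tau_*$ passes the test, so $\hat\tau\le\tau_*$. The chosen plan then has $\|\sigma\|\le\ell^{21}\varepsilon\tau_*$ and
$$
\|b\|\le\Big\|\sum_ia_i-y^{\tau_*}\Big\|+\|y^{\tau_*}-y^{\hat\tau}\|+M\hat\tau\le4M\tau_*.
$$
Finally, $\tau_*\le4Q\Psi(A)+\beta$, and both $Q$ and $M$ are polylogarithmic. ∎

The planner runs in polynomial time. The concave function $x\mapsto\min_\theta\mathcal L(x,\theta)$ can be evaluated by strongly convex minimization and maximized by the ellipsoid method [14]. By (3) and the inequality $\mathrm{KL}(y\|x)\ge\|\sqrt y-\sqrt x\|_2^2$, an objective error of $\lambda(\Delta/100)^2$ moves $\sqrt x$ by at most $\Delta/100$. For privacy, this is absorbed by the gap between $\sqrt8$ and $3$. For accuracy, it suffices to replace $\ell$ by $\ell-1$ in the definition of a good run.

**Theorem 3.7.** There is an $\varepsilon_0^2$-zCDP estimator $\hat z$ such that, on every dataset of profile $A$,
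$$
\big(\mathbb E\|\hat z-\bar z\|^2\big)^{1/2}\le\Lambda(\Psi(A)+\beta)/n.
$$

*Proof.* Run the planner, compute
$$
\frac1n\Big(\sum_iz_i|_{K_i}+\frac2{\varepsilon_0}\sigma\circ\xi\Big),
$$
and clip each coordinate to $[-1,1]$. Privacy follows from (2) and Fact 2.2.

By solidity, $n\|\hat z-\bar z\|\le\|b\|+2\|\sigma\|\|\xi\|_\infty/\varepsilon_0$. This quantity is also never larger than $2nd$, so the planner's failure event contributes at most $2\beta$ to its root mean square. ∎

**Remark 3.8.** Take the Euclidean norm, and suppose $\|a_i\|_2\le1$ for all $i$ and $\frac1n\sum_i\|a_i\|_1\le\sqrt s$. Consider a block with $N=|J|$ and $k=tN/|U|$. It satisfies
$$
r\le N^{-1/2},\qquad a^2k\le1,\qquad atN\le n\sqrt s,\qquad at\sqrt N\le n.
$$
Its value is thus at most $\min\{n,\sqrt d/\varepsilon\}$, and its squared value is at most $a^2Nt\sqrt k/\varepsilon\le n\sqrt s/\varepsilon$. This recovers (1), with sparsity required only on average.

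The bound can be polynomially better than (1). Suppose every example has $p$ shared coordinates of size $p^{-1/2}$ and one further coordinate of size 1. Splitting the columns of a block by type gives
$$
\frac{\Psi(A)}n\lesssim\frac{\sqrt p}{\varepsilon n}+\frac1{\sqrt{\varepsilon n}}.
$$
At $\varepsilon n=p$ and large $d$, this is of order $p^{-1/2}$, whereas (1) is of order $p^{-1/4}$.

## 4 Lower Bounds for DP Mean Estimation

### 4.1 Solid Norms with a Public Profile

**Theorem 4.1.** For mean estimation, $\mathrm{OPT}(A)\gtrsim\Psi(A)/n$.

The proof uses the following lemma, which will also give the lower bound for ERM. It applies the fingerprinting argument of [5, 10] to an arbitrary block, in place of the block-diagonal datasets of [12].

**Lemma 4.2.** Let $(U,J,t,a,r)$ be a block of value $\psi$. There are $J'\subseteq J$, an integer $t'$ with $art'|J'|\ge\psi/160$, and a set $E$ of entries of size at least $a$, with exactly $t'$ in each column of $J'$ and none elsewhere, for which the following holds. For some distribution of signs $v\in\{\pm1\}^E$, every $(\varepsilon,\delta)$-DP algorithm with output $u\in[-1,1]^{J'}$ satisfies
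$$
\mathbb E\sum_{j\in J'}\big(|\bar v_j|-u_j\bar v_j\big)\ge|J'|/4.
$$
Here $\bar v_j$ is the average of the $t'$ signs in column $j$, and privacy is with respect to rows.

*Proof.* **Thinning.** Choose exactly $t$ qualifying entries in each column of $J$, and discard the empty rows. Let $m$ rows remain, and put $N=|J|$ and $k=tN/m\ge1$. Let
$$
\mu=\min\{t,\sqrt k/\varepsilon\},\qquad t'=\max\{1,\lfloor\mu/20\rfloor\}\ge\mu/40.
$$
Note that $\psi\le arN\mu$.

Keep each row independently with probability $t'/t$. Let $m'$ be the number of rows kept, and $N'$ the number of columns that retain at least $t'$ entries. A binomial variable with integer mean has that mean as a median [17]. So
$$
\mathbb E\Big[\frac{N'}N-\frac{m't}{4mt'}\Big]\ge\frac14.
$$
Fix an outcome in which the bracket is at least $1/4$. It has $N'\ge N/4$ and $k':=t'N'/m'\ge k/4$. Let $J'$ consist of these $N'$ columns, and let $E$ contain $t'$ retained entries from each. Either $t'=1$ or $\varepsilon t'\le\sqrt{k'}/10$.

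**The case $t'=1$.** Use uniform signs. Flipping one sign changes the output law by at most $1-e^{-\varepsilon}+\delta\le3/4$ in total variation. Thus $\mathbb E[u_j\bar v_j]\le3/4$, while $|\bar v_j|=1$.

**The case $t'>1$.** Draw each $p_j$ uniformly from $[-1,1]$, and then draw independent signs $v_{ij}$ with means $p_j$. Let $S_j=\sum_i(v_{ij}-p_j)$ and $g(p)=\mathbb E[u_j\mid p_j=p]$. Differentiating the likelihood gives $\mathbb E[u_jS_j\mid p_j]=(1-p_j^2)g'(p_j)$. Integration by parts then gives $\mathbb E[u_jS_j]=2\mathbb E[u_jp_j]$. Since $\bar v_j=p_j+S_j/t'$,
$$
\mathbb E\sum_ju_j\bar v_j=\Big(\frac12+\frac1{t'}\Big)\sum_i\mathbb ET_i,\qquad T_i=\sum_{j:(i,j)\in E}u_j(v_{ij}-p_j).
$$

Let row $i$ have $k_i$ entries in $E$. Define $T_i'$ in the same way as $T_i$, except that $u$ is computed after resampling row $i$. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\sqrt{k_i}$. Both variables are bounded by $2k_i$ in absolute value. Applying DP to their positive and negative parts gives
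$$
\mathbb ET_i\le\sinh(\varepsilon)\sqrt{k_i}+4\delta k_i.
$$
We have $\sum_ik_i=t'N'$ and $\sum_i\sqrt{k_i}\le t'N'/\sqrt{k'}$. Hence $\sum_i\mathbb ET_i\le(0.12+0.04)N'$. The claim follows because $\mathbb E|\bar v_j|\ge\mathbb E|p_j|=1/2$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 to a block of value $\Psi(A)$. Let $z_{ij}=av_{ij}$ on $E$ and $z_{ij}=0$ elsewhere. Given an estimate $\hat z$, set $u_j=\mathrm{sign}(\hat z_j)$. Since $[-r,r]^{J'}\subseteq\mathcal X$,
$$
\|\hat z-\bar z\|\ge r\sum_{j\in J'}|\hat z_j-\bar z_j|\ge\frac{art'}{2n}\sum_{j\in J'}\big(|\bar v_j|-u_j\bar v_j\big).
$$
Take expectations. ∎

### 4.2 Norms That Are Not Solid

The estimator of Theorem 3.7 satisfies zCDP. Without solidity, no such estimator can compete with the public-profile benchmark.

**Theorem 4.3.** For every $n$, there are a norm in dimension $O(n^6)$ and a family of profiles, each with $\mathrm{OPT}(A)\le3/(\varepsilon n)$, such that every 1-zCDP estimator has expected error at least $1/8$ on some dataset whose profile is in the family.

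*Proof.* Let $q\in[8n^3,16n^3]$ be prime, and index the coordinates by $\mathbb F_q^2$. For each polynomial $g$ of degree less than $4n^2$, let $J_g$ be its graph. Distinct graphs share at most $4n^2\le q/(2n)$ points. Define
$$
\|y\|=\frac1q\max\Big\{\|y\|_\infty,\ \max_g\big|\langle\mathbf 1_{J_g},y\rangle\big|\Big\}.
$$
Let every row of $A_g$ equal $\mathbf 1_{J_g}$.

If $g$ is public, estimate the scalar $\langle\mathbf 1_{J_g},\bar z\rangle/q$ with Laplace noise of scale $2/(\varepsilon n)$. Clip the result to $[-1,1]$ and multiply it by $\mathbf 1_{J_g}$. The term of the norm indexed by $g$ has expected error at most $2/(\varepsilon n)$, and all other terms are always at most $1/n$.

Now suppose that $g$ is private and uniform, and that all records equal $\mathbf 1_{J_g}$. There are $q^{4n^2}$ possible means, at pairwise distance at least $1/2$. By Fact 2.2(d), the output carries at most $n^2$ nats of information about $g$. By Fano's inequality, its error is at least $1/4$ with probability at least $1/2$. ∎

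## 5 DP-ERM over Solid Domains

A plan turns ERM over a solid domain into ERM over a subset of an $\ell_1$-ball, with Euclidean Lipschitz losses. For that problem, Talwar, Thakurta and Zhang [25] showed that noisy mirror descent has a nearly dimension-independent rate.

**Theorem 5.1.** There is an $\varepsilon_0^2$-zCDP algorithm such that, on every dataset of profile $A$,
$$
\mathbb EF_S(\hat x)-\min_{\mathcal X}F_S\le\Lambda(\Psi(A)+\beta)/n.
$$
Conversely, $\mathrm{OPT}(A)\gtrsim\Psi(A)/n$ for ERM.

*Proof.* **Upper bound.** Run the planner. By solidity, the convex function
$$
\tilde F(x)=\sum_if(x|_{K_i},z_i)
$$
is well defined on $\mathcal X$. It satisfies $|\tilde F(x)-nF_S(x)|\le\langle b,|x|\rangle\le\|b\|$.

Set $x_j=0$ wherever $\sigma_j=0$, since $\tilde F$ ignores those coordinates, and change variables to $y=\sigma\circ x$. The new domain lies in the $\ell_1$-ball of radius $\|\sigma\|$. By (2), each summand has subgradients of Euclidean norm at most one in the variable $y$.

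Run $n^2$ steps of mirror descent on $\tilde F$, adding $(2n/\varepsilon_0)\xi$ to each subgradient. Given the planner's transcript, the subgradient has sensitivity at most 2, so this stage is $\varepsilon_0^2/2$-zCDP. Fact 2.4(a) applies with $V\lesssim n\sqrt{\ln(2d)}/\varepsilon_0$. Conditionally on the plan, it gives
$$
n\big(\mathbb EF_S(\hat x)-\min F_S\big)\lesssim\|b\|+\|\sigma\|\ln(2d)/\varepsilon_0.
$$
Now apply Theorem 3.2. The excess risk never exceeds $2d$, which accounts for the failure event.

**Lower bound.** Apply Lemma 4.2 to a block of value $\Psi(A)$, and use the losses
$$
f(x,z_i)=a\sum_{j:(i,j)\in E}|x_j-rv_{ij}|.
$$
They obey the bounds $A$. Let $u_j$ be $\hat x_j/r$ clipped to $[-1,1]$, so that $|\hat x_j-rv_{ij}|\ge r(1-u_jv_{ij})$. Comparing with the feasible point $r\,\mathrm{sign}(\bar v)$, supported on $J'$, gives
$$
F_S(\hat x)-\min F_S\ge\frac{art'}n\sum_{j\in J'}\big(|\bar v_j|-u_j\bar v_j\big).
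$$
Take expectations. ∎

Theorems 3.7, 4.1 and 5.1 together prove Theorem 1.2.

For an embedding table, one usually knows a Euclidean bound on the gradient of each table row, but not its direction. This case follows from the same argument.

**Corollary 5.2.** Let $x=(x_1,\dots,x_d)$, with $x_j\in\mathbb R^p$, range over $\{x:(\|x_j\|_2)_j\in\mathcal X\}$. Let $a_{ij}$ bound $\|\nabla_{x_j}f(x,z_i)\|_2$. Then both parts of Theorem 5.1 hold with $\Psi_{\varepsilon/\sqrt p}(A)$ in place of $\Psi(A)$, where $\Lambda$ also includes a factor $\ln(2p)$.

*Proof.* For the upper bound, run the planner with $\varepsilon/\sqrt p$ in place of $\varepsilon$. Mask and rescale whole rows of the table. The rescaled losses again have subgradients of Euclidean norm at most one, and the rescaled domain has $\ell_1$-radius at most $\sqrt p\|\sigma\|$. Theorem 3.2 bounds $\sqrt p\|\sigma\|/\varepsilon+\|b\|$, as required.

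For the lower bound, replace each column of a block by $p$ scalar columns, and divide both $a$ and $r$ by $\sqrt p$. This gives a block for the enlarged solid domain, and its hard losses obey the row bounds. Its value is $ar|J|\min\{t,\sqrt{pt|J|/|U|}/\varepsilon\}$. ∎

## 6 Bias Reduction for Gradients with Moving Supports

In the model of [12], the support of a gradient may depend on $x$. To cover this, suppose that the subgradients of example $i$ lie in an arbitrary solid set $\mathcal G_i\subseteq[-1,1]^d$. The algorithm has no access to these sets beyond the subgradient oracle. For the Euclidean norm, define
$$
\Psi^*=\sup\{\Psi(A):A\ge0,\ a_i\in\mathcal G_i\text{ for all }i\}.
$$
We use the multilevel estimator of Blanchet and Glynn [3] in the private form of [12], with our mean estimator as its subroutine. We choose level $k$ with probability proportional to $4^{-k}$, rather than $2^{-k}$, so that the analysis does not depend on how the error decays with the batch size.

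**Theorem 6.1.** On any closed convex domain of Euclidean diameter at most $R$, there is an $(\varepsilon,\delta)$-DP algorithm with expected excess empirical risk at most $R\Lambda(\Psi^*+\beta)/n$. On the unit ball, every $(\varepsilon,\delta)$-DP algorithm has worst-case excess risk $\Omega(\Psi^*/n)$, even if the sets $\mathcal G_i$ are public.

*Proof.* The lower bound follows from Theorem 5.1 and the solidity of each $\mathcal G_i$.

For the upper bound, pad with zero losses so that $n=2^K$. This costs a factor of at most two. Let $\mathcal M$ be the Euclidean estimator of Theorem 3.7, run with $\varepsilon_1=c\varepsilon/\ln(n/\delta)$ and $\delta_1=\delta/(9n^2)$ for a small constant $c$. Deleting rows does not increase $\Psi$, and $\Psi_{\varepsilon_1}\le(\varepsilon/\varepsilon_1)\Psi_\varepsilon$. So on the subgradients of any $m$ distinct examples, $\mathcal M$ has root mean square error at most $\Upsilon/m$, where $\Upsilon=\Lambda(\Psi^*+\beta)$.

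We may also assume that every subgradient has norm at most $\Upsilon$. Indeed, each dyadic class of its entries forms a one-row block, so its norm is at most $2\ell\Psi^*+\beta$.

Run $n^2$ steps of the method in Fact 2.4(b), and return the average iterate. At each step, draw $k\in\{0,\dots,K\}$ with probability $\pi_k\propto4^{-k}$, so that $\frac34\cdot4^{-k}\le\pi_k\le4^{-k}$. Draw a uniformly random ordered batch $I$ of $2^k$ distinct examples. For $k\ge1$, let $I',I''$ be its two halves. Applying $\mathcal M$ to subgradients at the current iterate, set
$$
G=\frac{\mathcal M(I)}{\pi_0}\quad(k=0),\qquad
G=\frac{\mathcal M(I)-\frac12\big(\mathcal M(I')+\mathcal M(I'')\big)}{\pi_k}\quad(k\ge1).
$$

*Accuracy.* The expectations telescope to that of $\mathcal M$ on the full dataset. So $G$ has bias at most $\Upsilon/n$. For $k\ge1$ the exact batch means cancel, and the numerator has root mean square at most $3\Upsilon2^{-k}$. Hence $\mathbb E\|G\|_2^2\lesssim(K+1)\Upsilon^2$. Convexity and Fact 2.4(b) bound the expected excess risk by $O(R\Upsilon\sqrt{K+1}/n)$.

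*Privacy.* Condition on the levels $k_t$, which are independent of the data. By Fact 2.3(a), step $t$ is $(6\varepsilon_12^{k_t}/n,3\delta_1)$-DP. The variables $4^{k_t}/n^2$ are independent, lie in $[0,1]$, and have total mean at most $K+1$. By a Chernoff bound, their sum exceeds $2(K+1)+\ln(3/\delta)$ with probability at most $\delta/3$. For all other level sequences, Fact 2.3(b) with $\delta'=\delta/3$ gives $(\varepsilon,2\delta/3)$-DP when $c$ is small enough. ∎

When every $\mathcal G_i$ is the set of $s$-sparse vectors of norm at most one, Remark 3.8 bounds $\Psi^*/n$ by (1). The algorithm never uses $s$.
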